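\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\bt}{\bm{\theta}}
\newcommand{\be}{\bm{\eta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bV}{\bm{V}}
\newcommand{\EM}{\mathcal{M}}
\newcommand{\intT}{\mathrm{int}\,\Theta}

\title[EM algorithms for convex objectives]{EM algorithms for optimization problems\\ with convex objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Asai and Gotoh write an objective function as a negative log-likelihood in the mean parameter of an exponential family and minimize it by the EM (Expectation--Maximization) algorithm. This paper asks whether convexity of the objective guarantees a rate of convergence. The answer depends on the distribution. A condition on the variance function gives the rate $O(1/t)$ for every convex objective under the normal and Poisson distributions, and for every convex polynomial over a simplex under the multinomial distribution. Under the binomial distribution there is no polynomial bound. We construct a strongly convex objective on the $p$-dimensional cube for which the algorithm, started at the center, needs more than $2^{2^p}$ iterations, which is exponential in a power of the total number of trials. On the other hand, multiplying the numbers of trials by ten, and thus making every step ten times shorter, restores the rate $O(1/t)$ for every convex objective over every product of simplices.
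\end{abstract}

\maketitle

\section{Introduction}
Since the work of Dempster, Laird, and Rubin \cite{DLR}, the EM algorithm has been valued because it improves the objective at every iteration with no step size to tune. Asai and Gotoh \cite{AG} carried this feature over to nonstatistical problems. They regard the decision vector $\bt$ as the mean parameter of an exponential family and represent the objective as $f(\bt)=-\ln\mathbb{E}_{\bt}[G(\bm X)]$ with a positive function $G$. The EM algorithm is then a natural gradient descent with unit step size. A polynomial $F$ over a rectangle or a simplex is treated by taking $f=-\ln(K-F)$ and a binomial or multinomial distribution. The number of trials of the distribution is left to the user, and the smallest choice gives the longest step.

In \cite{AG}, rates of convergence are given for convex quadratic objectives only. The binomial and multinomial algorithms are shown there to have a Karush--Kuhn--Tucker point as their limit, provided that they converge. This leaves a basic question: \emph{if $f$ is convex, does the EM algorithm minimize it in a reasonable number of iterations, whatever $G$ may be?}

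Table \ref{tbl} summarizes our answers. The main results are (iii) and (iv). The binomial algorithm with the longest step can stall for doubly exponentially many iterations on a strongly convex objective, whereas the same algorithm with a ten times shorter step has the rate $O(1/t)$ on all convex objectives. On the instance behind (iii), if $M$ denotes the total number of trials, shortening the step reduces the number of iterations from more than $2^{M^\alpha}$ to at most $14M$, where $\alpha>0$ is an absolute constant.

\begin{table}[h]
\centering
\caption{Optimality gap of $f$ after $t$ iterations. $D_0$ is the Kullback--Leibler divergence of an optimal distribution from the initial one.}
\label{tbl}
\begin{tabular}{ccccc}
\hline
 & distribution & assumption & trials & gap\\
\hline
(i) & normal, Poisson & $f$ convex & --- & $\le D_0/(t+1)$\\
(ii) & multinomial & $F$ convex & any admissible & $\le D_0/(t+1)$\\
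(iii) & binomial & $f$ strongly convex & smallest & can be $>1$ for $t\le 2^{2^p}$\\
(iv) & binomial, multinomial & $f$ convex & $10\times$ admissible & $\le 2D_0/(t+1)$\\
\hline
\end{tabular}
\end{table}

\paragraph{\it Relations to existing works}
The classical convergence theory of the EM algorithm is asymptotic \cite{DLR,Wu}. Kunstner, Kumar, and Schmidt \cite{KKS} obtained nonasymptotic bounds by identifying the algorithm with a mirror descent in the \emph{natural} parameter, to which the theory of relative smoothness \cite{BBT,LFN} applies. Their bounds on the optimality gap need convexity in that parameter. This is a different assumption from ours, and it fails already for a nonconstant linear $F$ on an interval.

For objectives that are convex in the mean parameter, rates are known under additional structure. The principal case is a sum of negative logarithms of nonnegative linear forms, which arises for mixture weights, portfolios, and emission tomography \cite{Cover,CT,VSK}; see \cite{AKL,CMPS} for recent treatments. Zhao \cite{Zhao} extended the rate $O(1/t)$, for averaged iterates, to logarithmically homogeneous objectives with log-convex gradients. Results (i) and (ii) assume no such structure. Their proof combines a dual function in the sense of Toland \cite{Toland} with the three- and four-point arguments of \cite{ChenT,CT}. In the multinomial case, the key inequality is a form of the entropic independence of log-concave polynomials due to Anari et al.\ \cite{AJKPV}.

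The binomial and multinomial updates are the growth transformations of Baum and Eagon \cite{BE}. Baum and Sell \cite{BS} showed that shortened steps remain monotone. Chains of coordinates in which each delay causes a much longer one have been used to prove lower bounds for policy gradient methods \cite{LWCC} and for learning in potential games \cite{APPS}, and we borrow this idea. The objectives in those works are nonconvex. The point of (iii) is that such a chain fits inside a strongly convex objective. We are not aware of an earlier superpolynomial lower bound for the exact EM algorithm with a strongly concave log-likelihood, or of a guarantee such as (iv).

\paragraph{\it Structure of the paper}
Section \ref{sec:scheme} recalls the EM scheme. Section \ref{sec:exp} treats general exponential families and derives (i) and (ii). Section \ref{sec:rect} constructs the instance for (iii), and Section \ref{sec:extra} presents (iv). Section \ref{sec:concl} lists what remains open. The proofs of the theorems and of the proposition are collected in the appendix.

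\paragraph{\it Notation}
Vectors and matrices are written in bold, and $[p]:=\{1,\dots,p\}$. For symmetric matrices, $\bm A\succeq\bm B$ means that $\bm A-\bm B$ is positive semidefinite. A matrix-valued function $\bm W$ is called convex if $\bm v^\top\bm W(\cdot)\bm v$ is convex for every $\bm v$. We write $f^*$ for the optimal value, $\bt^+$ for the iterate that follows $\bt$, and $\bar x:=1-x$ for $x\in[0,1]$.

\section{EM scheme in the mean parameter}\label{sec:scheme}

\subsection{Exponential family distributions}
Let $\nu$ be a measure on $\mathbb{R}^p$ that is not concentrated on a hyperplane, and suppose that
\[
\psi(\be):=\ln\int e^{\be^\top\bm x}\,\nu(\mathrm{d}\bm x)
\]
is finite for all $\be\in\mathbb{R}^p$. Let $\Theta$ be the closed convex hull of the support of $\nu$. Then $\nabla\psi$ is a diffeomorphism from $\mathbb{R}^p$ onto $\intT$ \cite[Theorem 3.6]{Brown}. Its inverse is $\be(\bt):=\nabla\psi^*(\bt)$, where $\psi^*$ is the convex conjugate. We write $\mathbb{E}_{\bt}$ for the expectation under the distribution $e^{\be^\top\bm x-\psi(\be)}\nu(\mathrm{d}\bm x)$ with $\be=\be(\bt)$. This distribution has mean $\bt$, and its covariance matrix $\bV(\bt):=\nabla^2\psi(\be(\bt))$ is called the variance function. The Kullback--Leibler divergence between the distributions with means $\bz$ and $\bt$ is
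\begin{equation}\label{eq:D}
D(\bz,\bt)=\psi^*(\bz)+\psi(\be(\bt))-\be(\bt)^\top\bz .
\end{equation}
The setting includes the normal distribution with fixed covariance, the Poisson distribution, and binomial and multinomial counts divided by their numbers of trials.

We minimize a finite function of the form
\begin{equation}\label{eq:f}
f(\bt)=-\ln\mathbb{E}_{\bt}[G(\bm X)],\qquad \bt\in\intT,
\end{equation}
where $G>0$. By \cite[Theorem 3.3]{AG}, the EM algorithm for \eqref{eq:f} is
\begin{equation}\label{eq:EM}
\bt^{(t+1)}=\EM(\bt^{(t)}),\qquad \EM(\bt):=\bt-\bV(\bt)\nabla f(\bt).
\end{equation}
As for every EM algorithm, $f(\bt^{(t)})$ is nonincreasing in $t$.

\subsection{Polynomials over rectangles and simplices}
To treat the rectangle and the simplex together, let $\Theta$ be a product of unit simplices. Its points are written $\bt=(\theta_{ja})$, where $\theta_{ja}\ge0$ and $\sum_a\theta_{ja}=1$ for each block $j$. For a polynomial $F$ and a constant $K$, put
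\[
P:=K-F,\qquad f:=-\ln P .
\]
We call a vector $\bm m=(m_j)$ of positive integers \emph{admissible} for $P$ if $P$ agrees on $\Theta$ with a polynomial that is homogeneous of degree $m_j$ in each block $j$ and has all its coefficients positive. This says exactly that \eqref{eq:f} holds with some $G>0$ for independent multinomial distributions with $m_j$ trials. It is a stronger requirement than $K>\max_\Theta F$. Multiplication by $\sum_a\theta_{ja}$ shows that $\bm m$ stays admissible when $m_j$ is increased.

For an admissible $\bm m$, the update \eqref{eq:EM} and the divergence are
\begin{equation}\label{eq:multi}
\theta_{ja}^+=\theta_{ja}-\frac{\theta_{ja}}{m_j}\Big(\frac{\partial f}{\partial\theta_{ja}}(\bt)-\sum_b\theta_{jb}\frac{\partial f}{\partial\theta_{jb}}(\bt)\Big),
\qquad
D(\bz,\bt)=\sum_j m_j\sum_a z_{ja}\ln\frac{z_{ja}}{\theta_{ja}},
\end{equation}
with $0\ln0=0$. With a single block this is Algorithm 4 of \cite{AG}. With $p$ blocks $(\theta_j,\bar\theta_j)$, the set $\Theta$ is the cube $[0,1]^p$ and we obtain their Algorithm 3:
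\begin{equation}\label{eq:bin}
\theta_j^+=\theta_j-\frac{\theta_j(1-\theta_j)}{m_j}\,\frac{\partial f}{\partial\theta_j}(\bt),\qquad j\in[p].
\end{equation}

\section{Convergence rate with exponential family distributions}\label{sec:exp}

\subsection{A condition on the variance function}
The first result trades concavity of the variance function against convexity of the objective.

\begin{theorem}\label{thm:var}
Suppose that for some $\kappa\ge0$,
\begin{equation}\label{eq:kappa}
\bV(\bt)+\kappa\,\bt\bt^\top\text{ is convex}\quad\text{and}\quad
\nabla^2f(\bt)\succeq\kappa\,\nabla f(\bt)\nabla f(\bt)^\top\qquad\text{on }\intT .
\end{equation}
Then the iterates \eqref{eq:EM} satisfy, for all $\by\in\intT$ and $t\ge0$,
\begin{equation}\label{eq:rate}
f(\bt^{(t)})-f(\by)\le\frac{D(\EM(\by),\bt^{(0)})}{t+1}.
\end{equation}
\end{theorem}
The proof is in Appendix \ref{app:var}.

If $\by$ is a minimizer, then $\EM(\by)=\by$. The second condition in \eqref{eq:kappa} says that $f$ is convex when $\kappa=0$, and that $e^{-\kappa f}$ is concave when $\kappa>0$. Products of normal and Poisson distributions have an affine variance function, so $\kappa=0$ gives (i) of Table \ref{tbl}.

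In the extended scheme of \cite[Section 5]{AG}, the parameter is restricted to a convex set $C\subset\intT$, and the M-step becomes
\begin{equation}\label{eq:constr}
\bt^{(t+1)}\in\arg\min_{\bt\in C}D(\EM(\bt^{(t)}),\bt).
\end{equation}

\begin{proposition}\label{prop:constr}
Assume \eqref{eq:kappa}, and suppose that $D$ is jointly convex, as it is for the normal, Poisson, and multinomial distributions. Then every sequence satisfying \eqref{eq:constr} with $\bt^{(0)}\in C$ obeys \eqref{eq:rate} for all $\by\in C$.
\end{proposition}
The proof is in Appendix \ref{app:constr}.

\subsection{Minimization of a convex polynomial over a unit simplex}
After one coordinate is eliminated, the multinomial distribution has $\bV(\bt)=(\mathrm{diag}(\bt)-\bt\bt^\top)/m$. We may therefore take $\kappa=1/m$. If the simplex has $q$ vertices and $\bt^{(0)}$ is its barycenter, then $D(\cdot,\bt^{(0)})\le m\ln q$. Letting $\by$ tend to a minimizer, and using $1-e^{-s}\le s$ to pass from $f$ to $F$, we obtain the following.

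\begin{corollary}\label{cor:simplex}
Let $\Theta$ be the unit simplex with $q$ vertices, let $m$ be admissible for $P=K-F$, and suppose that $P^{1/m}$ is concave on $\Theta$. Let $F^*:=\min_\Theta F$. Started at the barycenter, the iteration \eqref{eq:multi} satisfies
\[
f(\bt^{(t)})-f^*\le\frac{m\ln q}{t+1},\qquad
F(\bt^{(t)})-F^*\le\frac{(K-F^*)\,m\ln q}{t+1}.
\]
\end{corollary}
The concavity assumption holds for every convex polynomial $F$. It also holds when $P$ is a form of degree $m$ that is log-concave on the positive orthant.

\section{A slow instance over a rectangle}\label{sec:rect}
For $p$ independent binomial distributions, the quadratic part of $\bm v^\top(\bV(\bt)+\kappa\bt\bt^\top)\bm v$ is $\kappa(\bm v^\top\bt)^2-\sum_jv_j^2\theta_j^2/m_j$. When $p\ge2$, no $\kappa$ makes this convex for all $\bm v$, so Theorem \ref{thm:var} does not apply. The next theorem shows that convexity of $f$ is in fact not enough.

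\begin{theorem}\label{thm:slow}
There is an absolute constant $C_0$ such that, for every $p\ge2$, there is a polynomial $P$ in $p$ variables with the following properties. Let $m_j$ be the degree of $P$ in $\theta_j$, let $M:=\sum_jm_j$, and let $f=-\ln P$.
\begin{enumerate}
\item[(a)] The vector $\bm m$ is admissible for $P$ on $[0,1]^p$, and $M\le C_0^{\,p}$.
\item[(b)] $\nabla^2f\succeq\bm I$ on $[0,1]^p$, and the minimizer of $f$ is an interior point.
\item[(c)] The iteration \eqref{eq:bin} started at $(\frac12,\dots,\frac12)$ satisfies
\[
f(\bt^{(t)})-f^*>1\qquad\text{for all }t\le2^{2^p}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:slow}.

By (a), we have $2^{2^p}\ge2^{M^\alpha}$ with $\alpha=\ln2/\ln C_0$. Since $p\le M$ and $D(\cdot,\bt^{(0)})\le M\ln2$, this rules out every polynomial bound.

\begin{corollary}
There are no constants $c_1,c_2,c_3>0$ such that the iteration \eqref{eq:bin}, started at the center, satisfies
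\[
f(\bt^{(t)})-f^*\le c_1\big(p+M+D(\bt^*,\bt^{(0)})\big)^{c_2}\,t^{-c_3}
\]
for all $t\ge1$, all convex $f=-\ln P$ with a minimizer $\bt^*$, and all admissible $\bm m$.
\end{corollary}

Up to a small perturbation that makes all coefficients strictly positive, the instance is
\begin{equation}\label{eq:P}
\begin{split}
P(\bt)&=\theta_1^{\,n_1}\prod_{k=2}^p\Big(\bar\theta_{k-1}^{\,N}\,\bar\theta_k^{\,3}\,R_k(\theta_{k-1},\theta_k)\Big)^{n_k},\qquad n_k=L^{p+1-k},\\
R_k(x,y)&=(\bar x^2+\gamma_kx^2)(\bar y^2+cy^2)+30\,\gamma_k\,x^2y\bar y .
\end{split}
\end{equation}
Here $c$ is a small constant, $\gamma_2=c$, $\gamma_k=100$ for $k\ge3$, and $N,L$ are large integers. None of these constants depends on $p$.

The factor $R_k$ lets $\theta_{k-1}$ act as a gate for $\theta_k$. While $\theta_{k-1}$ is tiny the gate is closed. After a short transient, each iteration then multiplies $\theta_k$ by a factor that is itself tiny. Once the gate opens, $\theta_k$ can grow only by a bounded factor per iteration. Thus a coordinate that needs $T$ iterations to recover pushes the next one down to about $e^{-T^2}$, and the delay is squared at each link of the chain. The powers of $\bar\theta_{k-1}$ and $\bar\theta_k$ make every factor of \eqref{eq:P} log-concave. They do not help a small coordinate to recover, because they contribute only failures to the latent counts.

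\begin{remark}
The polynomial $F=K-P$ of Theorem \ref{thm:slow} has convex sublevel sets and a single stationary point in the cube. We do not claim that $F$ is convex. The theorem concerns the function $f$ to which the EM scheme is applied. Its constants are very large, and we have not tried to reduce them.
\end{remark}

\section{EM scheme with additional trials}\label{sec:extra}
Increasing $m_j$ leaves $f$ unchanged and shortens the step \eqref{eq:multi} in block $j$. In statistical terms, it adds latent trials that carry no information. This would ordinarily be expected to slow the algorithm down, but it removes the phenomenon of Section \ref{sec:rect} altogether.

\begin{theorem}\label{thm:fast}
Let $\Theta$ be a product of unit simplices, let $\bm n$ be admissible for $P$, and suppose that $f=-\ln P$ is convex on $\Theta$. Run \eqref{eq:multi} with $m_j\ge10\,n_j$ for all $j$, from a point with positive coordinates. Then for every minimizer $\bt^*$ and every $t\ge0$,
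\begin{equation}\label{eq:fejer}
f(\bt^{(t)})-f^*\le2\big(D(\bt^*,\bt^{(t)})-D(\bt^*,\bt^{(t+1)})\big).
\end{equation}
Consequently,
\[
f(\bt^{(t)})-f^*\le\frac{2D(\bt^*,\bt^{(0)})}{t+1},
\]
and the sequence $\{\bt^{(t)}\}_{t\ge0}$ converges to a minimizer.
\end{theorem}
The proof is in Appendix \ref{app:fast}.

The factor ten does not depend on the number or the sizes of the blocks, on the degrees, or on the coefficients. The minimizer may lie on the boundary. The theorem applies whenever $F$ is convex, since $-\ln(K-F)$ is then convex. On the cube, $D(\cdot,\frac12\bm1)\le\ln2\sum_jm_j$ and $20\ln2<14$ give the following.

\begin{corollary}\label{cor:cube}
Let $\bm n$ be admissible for $P$ on $[0,1]^p$, and let $f=-\ln P$ be convex. The iteration \eqref{eq:bin} with $m_j=10\,n_j$, started at the center, satisfies
\[
f(\bt^{(t)})-f^*\le\frac{14\sum_jn_j}{t+1}.
\]
In particular, on the instance of Theorem \ref{thm:slow}, ten times as many trials bring the gap below $1$ within $14M$ iterations.
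\end{corollary}

\section{Concluding remarks}\label{sec:concl}
We have shown that the efficiency of the EM scheme on convex objectives depends on the distribution and on its number of trials. Under the normal and Poisson distributions, convexity suffices. Under the binomial distribution it does not, and the choice of trials that gives the longest step can be exponentially worse than one that gives a step ten times shorter.

Two cases with the smallest number of trials are not decided here: the rectangle when $F$ itself is convex, and the simplex when only $f$ is convex. Theorem \ref{thm:fast} covers both once trials are added. We also do not know the smallest factor that can replace ten, or whether Theorem \ref{thm:fast} extends to the binomial algorithm over a polytope in \cite[Section 5.1]{AG}.

\appendix
\section{Proofs of the statements}

\subsection{Proof of Theorem \ref{thm:var}}\label{app:var}
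Let $\tilde\psi(\be):=\ln\int G(\bm x)e^{\be^\top\bm x}\nu(\mathrm{d}\bm x)$. This function is finite on $\mathbb{R}^p$, and the measure $G\nu$ has the same support as $\nu$. Hence $\nabla\tilde\psi$ is also a diffeomorphism onto $\intT$. Define
\[
g:=\tilde\psi^*-\psi^*\quad\text{on }\intT .
\]
We first show that $g$ is convex.

By \eqref{eq:f}, we have $f(\nabla\psi(\be))=\psi(\be)-\tilde\psi(\be)$. Put $\bt=\nabla\psi(\be)$ and $\bmu=\nabla\tilde\psi(\be)$. Differentiating in $\be$ gives $\bV(\bt)\nabla f(\bt)=\bt-\bmu$, that is, $\bmu=\EM(\bt)$. Differentiating once more, and using the symmetry of the third derivatives of $\psi$, gives
\[
\bV(\bt)\nabla^2f(\bt)\bV(\bt)+\bV'(\bt)[\bt-\bmu]=\bV(\bt)-\nabla^2\tilde\psi(\be),
\]
where $\bV'(\bt)[\cdot]$ is the directional derivative of $\bV$. Apply the second condition of \eqref{eq:kappa}, and then the tangent inequality for the convex function $\bV(\bt)+\kappa\bt\bt^\top$. This yields
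\[
\nabla^2\tilde\psi(\be)\preceq\bV(\bt)+\bV'(\bt)[\bmu-\bt]-\kappa(\bmu-\bt)(\bmu-\bt)^\top\preceq\bV(\bmu).
\]
Therefore $\nabla^2g(\bmu)=\nabla^2\tilde\psi(\be)^{-1}-\bV(\bmu)^{-1}\succeq\bm O$. Since $\bmu$ ranges over all of $\intT$, the function $g$ is convex.

By \eqref{eq:D} and Fenchel's inequality for $\tilde\psi$,
\begin{equation}\label{eq:env}
f(\bt)\le g(\bz)+D(\bz,\bt)\quad\text{for all }\bz\in\intT,\qquad\text{with equality for }\bz=\EM(\bt).
\end{equation}
Moreover, $\nabla g(\bmu)=\be(\bt)-\be(\bmu)$ for $\bmu=\EM(\bt)$. Hence \eqref{eq:D} and the convexity of $g$ give
\[
D(\bz,\bt)-D(\bz,\bmu)-D(\bmu,\bt)=\big(\be(\bmu)-\be(\bt)\big)^\top(\bz-\bmu)\ge g(\bmu)-g(\bz).
\]
By the equality case of \eqref{eq:env}, this reads
\begin{equation}\label{eq:three}
f(\bt)-g(\bz)\le D(\bz,\bt)-D(\bz,\EM(\bt)).
\end{equation}
Take $\bz=\EM(\by)$, so that $g(\bz)=f(\by)-D(\bz,\by)\le f(\by)$. Summing \eqref{eq:three} over $\bt=\bt^{(0)},\dots,\bt^{(t)}$ and using the monotonicity of the objective values proves \eqref{eq:rate}. \qed

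\subsection{Proof of Proposition \ref{prop:constr}}\label{app:constr}
Let $\bt\in C$ and $\bmu=\EM(\bt)$, and let $\bt^+$ minimize $D(\bmu,\cdot)$ over $C$. By \eqref{eq:env},
\[
f(\bt^+)\le g(\bmu)+D(\bmu,\bt^+)\le g(\bmu)+D(\bmu,\bt)=f(\bt).
\]
Let $\by\in C$ and $\bz=\EM(\by)$. The derivative of $D(\bmu,\cdot)$ at $\bt^+$ in the direction $\by-\bt^+$ is nonnegative. The tangent inequality for $D$ at $(\bmu,\bt^+)$ therefore gives
\[
D(\bz,\by)\ge D(\bmu,\bt^+)+\big(\be(\bmu)-\be(\bt^+)\big)^\top(\bz-\bmu)=D(\bz,\bt^+)-D(\bz,\bmu).
\]
Together with \eqref{eq:three} and $f(\by)=g(\bz)+D(\bz,\by)$, this yields $f(\bt)-f(\by)\le D(\bz,\bt)-D(\bz,\bt^+)$. Summation completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:slow}}\label{app:slow}
Steps 1 to 4 concern the polynomial $P$ of \eqref{eq:P}, and Step 5 perturbs it.

\smallskip
\noindent{\it Step 1: Constants and convexity.}
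Let $c:=32^{-129}$. There are only two distinct polynomials $R_k$, and both are positive on the closed square $[0,1]^2$. Let $B$ bound the absolute values of all second partial derivatives of their logarithms on the square. Fix integers
\[
N\ge4B^2+B+1,\qquad L\ge\max\big\{3200\,c^{-3/2},\ (N+2)\,c^{-1/2}\big\}.
\]
We can write
\[
R_k(x,y)=(\bar x^2+\gamma_kx^2)\,s(y),\qquad s(y)=\bar y^2+h_k(x)\,y\bar y+cy^2,\qquad
h_k(x):=\frac{30\,\gamma_kx^2}{\bar x^2+\gamma_kx^2}\in[0,30].
\]
Since $s''\le2(1+c)$ and $s\ge\bar y^2$, we have $(\ln s)''\le s''/s\le2(1+c)/\bar y^2$. Thus, on $[0,1)^2$, the function $\phi:=-\ln(\bar x^N\bar y^3R_k)$ satisfies
\[
\phi_{yy}\ge\frac{1-2c}{\bar y^2}\ge\frac12,\qquad \phi_{xx}\ge N-B\ge4B^2+1,\qquad|\phi_{xy}|\le B .
\]
It follows that $\nabla^2\phi\succeq\frac14\bm I$. Every variable occurs in such a factor, every $n_k$ is at least $L$, and $-\ln\theta_1$ is convex. Hence
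\begin{equation}\label{eq:strong}
\nabla^2f\succeq\tfrac L4\,\bm I\qquad\text{on }(0,1)\times[0,1)^{p-1},
\end{equation}
which is the part of the cube where $P>0$.

\smallskip
\noindent{\it Step 2: The update.}
Each $R_k$ has degree two in each variable. With $n_{p+1}:=0$, the degrees of $P$ are therefore
\[
m_1=n_1+(N+2)n_2,\qquad m_k=5n_k+(N+2)n_{k+1}\in[5n_k,6n_k]\quad(k\ge2).
\]
In particular, $M\le6\sum_kn_k\le12L^p$, so we may take $C_0=12L$. In terms of the odds $u_k:=\theta_k/\bar\theta_k$, we have $P=Z\prod_k\bar\theta_k^{\,m_k}$, where
\[
Z=u_1^{n_1}\prod_{k=2}^p\Big((1+\gamma_ku_{k-1}^2)(1+cu_k^2)+30\,\gamma_ku_{k-1}^2u_k\Big)^{n_k}.
\]
The update \eqref{eq:bin} becomes $\theta_k^+=\frac{u_k}{m_k}\,\partial\ln Z/\partial u_k$. Explicitly,
\begin{equation}\label{eq:ab}
\theta_k^+=\frac{n_ka_k+n_{k+1}b_k}{m_k},
\end{equation}
where $a_1=1$, $b_p=0$, and otherwise, with $h_k=h_k(\theta_{k-1})$,
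\[
a_k=\frac{h_ku_k+2cu_k^2}{1+h_ku_k+cu_k^2},\qquad
b_k=\frac{2w_ku_k^2}{1+w_ku_k^2},\qquad
w_k=\gamma_{k+1}\Big(1+\frac{30\,u_{k+1}}{1+cu_{k+1}^2}\Big).
\]
Since $0<a_k\le2$ and $0\le b_k\le2$, the update maps the open cube into itself.

Let $k\ge2$. From $a_k\ge h_ku_k/(1+h_ku_k)$ and $u_k\ge\theta_k$ we get
\begin{equation}\label{eq:low}
1-\frac{\bar\theta_k}{m_k}\frac{\partial f}{\partial\theta_k}(\bt)=\frac{\theta_k^+}{\theta_k}\ge\frac{h_k}{6(1+h_k\theta_k)}.
\end{equation}
By continuity, the inequality between the outer terms holds at every point of the cube where $P>0$.

For an upper bound, note that $2w_k\le200(1+15c^{-1/2})\le cL$, so that $n_{k+1}b_k\le n_kcu_k^2$. Thus $\theta_k^+\le(a_k+cu_k^2)/5$. If $\theta_k\le\frac12$, then $u_k\le2\theta_k\le1$. The bound $a_k\le2$ then gives $\theta_k^+\le\frac12$, and the bound $a_k\le h_ku_k+2cu_k^2$ gives
\begin{equation}\label{eq:up}
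\theta_k^+\le\theta_k\Big(\frac25\,h_k+\frac35\cdot4c\,\theta_k\Big)\le\theta_k\max\{h_k,\,4c\,\theta_k\}.
\end{equation}
Hence, along the sequence started at the center, $\theta_k^{(t)}\le\frac12$ and \eqref{eq:up} hold for all $k\ge2$ and $t\ge0$.

\smallskip
\noindent{\it Step 3: The minimizer.}
Let $\bt^*$ maximize $P$ over the cube. Since $P(\bt^*)>0$, we have $\theta_1^*>0$ and $\theta_k^*<1$ for all $k$. So $\partial f/\partial\theta_1=0$ and $\partial f/\partial\theta_k\ge0$ at $\bt^*$.

By \eqref{eq:ab}, $\theta_1^*\ge n_1/m_1$. This means $u_1^*\ge L/(N+2)\ge c^{-1/2}$, and so $h_2(\theta_1^*)\ge15$. Suppose that $h_k:=h_k(\theta_{k-1}^*)\ge15$ for some $k\ge2$. Then \eqref{eq:low} gives $6(1+h_k\theta_k^*)\ge h_k$, so
\[
\theta_k^*\ge\frac16-\frac1{15}=\frac1{10}.
\]
If $k<p$, it follows that $100(u_k^*)^2\ge1$ and $h_{k+1}(\theta_k^*)\ge15$. By induction, $\bt^*$ is an interior point and $\theta_p^*\ge\frac1{10}$.

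\smallskip
\noindent{\it Step 4: Growth of the delays.}
Put $d_k^{(t)}:=\log_{32}(1/\theta_k^{(t)})\ge0$. Since $h_k\le30$, \eqref{eq:up} gives
\begin{equation}\label{eq:rec}
d_k^{(t+1)}\ge d_k^{(t)}-1\qquad(k\ge2).
\end{equation}
If $k\ge3$ and $\theta_{k-1}\le32^{-3}$, then $h_k\le3000\,u_{k-1}^2\le12000\,\theta_{k-1}^2\le\theta_{k-1}$. Since $4c\le\frac1{32}$, \eqref{eq:up} also gives
\begin{equation}\label{eq:push}
d_k^{(t+1)}\ge d_k^{(t)}+\min\big\{d_{k-1}^{(t)},\,d_k^{(t)}+1\big\}\qquad\text{if }k\ge3\text{ and }d_{k-1}^{(t)}\ge3 .
\end{equation}

Let $T_k:=4\cdot2^{2^k}$, so that $T_2=64$ and $T_k=T_{k-1}^2/4$. We claim that for each $k\in\{2,\dots,p\}$ there is a time $t_k$ with $d_k^{(t_k)}\ge2T_k$.

At the center we have $h_2\le30c$. So \eqref{eq:up} gives $\theta_2^{(1)}\le32c=32^{-128}$, and the claim holds for $k=2$ with $t_2=1$.

Let $k\ge3$, assume the claim for $k-1$, and write $T=T_{k-1}$. By \eqref{eq:rec}, $d_{k-1}^{(t)}\ge T$ for $t_{k-1}\le t\le t_{k-1}+T$. By \eqref{eq:push} and induction on $i$,
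\[
d_k^{(t_{k-1}+i)}\ge\min\{2^i-1,\,T\}\qquad(0\le i\le T).
\]
At $i=T/2$ the right-hand side equals $T$. By \eqref{eq:push}, each of the next $T/2$ iterations then increases $d_k$ by at least $T$. At the time $t_k:=t_{k-1}+T$ we thus have $d_k^{(t_k)}\ge T^2/2=2T_k$. This proves the claim.

Let $t^*:=t_p+T_p>2^{2^p}$. By \eqref{eq:rec}, $d_p^{(t^*)}\ge T_p$, so $\theta_p^{(t^*)}\le\frac1{32}$. Step 3 and \eqref{eq:strong} now give
\begin{equation}\label{eq:gap}
f(\bt^{(t^*)})-f^*\ge\frac L8\Big(\frac1{10}-\frac1{32}\Big)^2>2 .
\end{equation}

\smallskip
\noindent{\it Step 5: Positive coefficients.}
For $0<\varepsilon<\frac14$, let $P_\varepsilon(\bt):=P(\varepsilon\bm1+(1-2\varepsilon)\bt)$. This polynomial has the same degrees $m_j$ as $P$. Formula \eqref{eq:P} presents $P$ as a nonzero polynomial with nonnegative coefficients that is homogeneous of degree $m_j$ in $(\theta_j,\bar\theta_j)$. We obtain $P_\varepsilon$ from it by the substitution
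\[
(\theta_j,\bar\theta_j)\mapsto\big((1-\varepsilon)\theta_j+\varepsilon\bar\theta_j,\ \varepsilon\theta_j+(1-\varepsilon)\bar\theta_j\big),
\]
which turns each monomial into a polynomial with all coefficients positive. So (a) holds for $P_\varepsilon$.

By \eqref{eq:strong}, the Hessian of $-\ln P_\varepsilon$ is at least $\frac L{16}\bm I\succeq\bm I$ on the closed cube. For small $\varepsilon$, its minimizer is the interior point $(\bt^*-\varepsilon\bm1)/(1-2\varepsilon)$, and its minimum is still $f^*$. This gives (b).

Finally, the iterates for $P$ lie in the open cube, so the first $t^*$ iterates for $P_\varepsilon$ converge to them as $\varepsilon\to0$. By \eqref{eq:gap}, the gap for $P_\varepsilon$ at time $t^*$ exceeds $1$ when $\varepsilon$ is small. The gap is nonincreasing in $t$, which gives (c). \qed

\subsection{Proof of Theorem \ref{thm:fast}}\label{app:fast}
We identify $P$ with its representative that is homogeneous of degree $n_j$ in block $j$ and has positive coefficients. Write $\bpi=\bt^*$ and $\bt=\bt^{(t)}$, and put
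\[
\rho_{ja}:=\frac{1}{n_jP(\bt)}\frac{\partial P}{\partial\theta_{ja}}(\bt)-1\ \ge-1 .
\]
Euler's identity gives $\sum_a\theta_{ja}\rho_{ja}=0$. The update \eqref{eq:multi} thus reads
\begin{equation}\label{eq:damped}
\theta_{ja}^+=\theta_{ja}\Big(1+\frac{n_j}{m_j}\rho_{ja}\Big).
\end{equation}
In particular, all iterates have positive coordinates.

We compare $\bt$ and $\bpi$ through an auxiliary point $\by\in\Theta$, which will be chosen in Step 2. Set
\[
\xi_j:=\sum_ay_{ja}\rho_{ja},\qquad \delta_j:=\sum_a\pi_{ja}\ln\frac{\pi_{ja}}{y_{ja}} .
\]

\smallskip
\noindent{\it Step 1: A bound on the gap.}
We show that if $|\xi_j|\le2$ and $\delta_j<\infty$ for all $j$, then
\begin{equation}\label{eq:key}
f(\bt)-f^*\le\sum_jn_j\Big(3\delta_j+2\xi_j-\frac{\xi_j^2}9\Big).
\end{equation}

Since $\bpi$ maximizes $P$ over $\Theta$, the optimality conditions and Euler's identity give $\pi_{ja}\,\partial P/\partial\theta_{ja}(\bpi)=n_j\pi_{ja}P(\bpi)$. In other words, if each term of $P$ is weighted by its share of $P(\bpi)$, the mean exponent of the variable $(j,a)$ is $n_j\pi_{ja}$. Jensen's inequality with these weights gives
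\begin{equation}\label{eq:I1}
f(\by)-f^*\le\sum_jn_j\delta_j .
\end{equation}
By convexity, $f(\bz)\ge f(\bt)-\sum_jn_j\sum_az_{ja}\rho_{ja}$ for all $\bz\in\Theta$. In particular,
\begin{equation}\label{eq:I2}
f(\bt)-f(\by)\le\sum_jn_j\xi_j .
\end{equation}

Next, let $\bz:=(\bt+\by)/2$ and $\tau_j:=\xi_j/9$. Define $\bz',\bz''\in\Theta$ by
\[
z'_{ja}=z_{ja}-\tau_j(y_{ja}-\theta_{ja}),\qquad z''_{ja}=z_{ja}+\tau_j(y_{ja}-\theta_{ja}).
\]
Since $|y_{ja}-\theta_{ja}|\le2z_{ja}$, we have $z'_{ja}z''_{ja}\ge(1-4\tau_j^2)z_{ja}^2$. The Cauchy--Schwarz inequality, applied to the terms of $P$, and homogeneity then give
\[
P(\bz')P(\bz'')\ge P(\bz)^2\prod_j(1-4\tau_j^2)^{n_j}.
\]
We have $4\tau_j^2\le\frac15$, and $-\ln(1-s)\le\frac98s$ for $0\le s\le\frac15$. Using also $2f(\bz)\le f(\bt)+f(\by)$, we obtain
\[
f(\bz')+f(\bz'')\le f(\bt)+f(\by)+\sum_jn_j\frac{\xi_j^2}{18}.
\]
On the left, $f(\bz'')\ge f^*$, and $f(\bz')\ge f(\bt)-\sum_jn_j(\frac12-\tau_j)\xi_j$ by convexity. Therefore
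\begin{equation}\label{eq:I3}
f^*-f(\by)\le\sum_jn_j\Big(\frac{\xi_j}2-\frac{\xi_j^2}{18}\Big).
\end{equation}
Adding three times \eqref{eq:I1}, once \eqref{eq:I2}, and twice \eqref{eq:I3} proves \eqref{eq:key}.

\smallskip
\noindent{\it Step 2: Choice of $\by$.}
Fix a block and drop the index $j$. Let $r_a:=\min\{\rho_a,2\}\in[-1,2]$. Let $w_a:=1$ if $\rho_a\le2$ and $w_a:=2/\rho_a$ otherwise, so that $w_a\rho_a=r_a$. Denote the mean and the variance of $r$ under $\bpi$ by
\[
b:=\sum_a\pi_ar_a,\qquad v:=\sum_a\pi_a(r_a-b)^2 .
\]
Since $|r_a-b|\le3$, the numbers $\pi'_a:=\pi_a\big(1-\frac{r_a-b}6\big)$ form a probability vector. So do the numbers
\[
y_a:=w_a\pi'_a+\Big(1-\sum_{a'}w_{a'}\pi'_{a'}\Big)\theta_a .
\]
Because $\sum_a\theta_a\rho_a=0$, we have
\[
\xi=\sum_a\pi'_ar_a=b-\frac v6,\qquad \xi\in[-1,2].
\]
From $y_a\ge w_a\pi'_a$ and $-\ln(1-s)\le s+s^2$ for $|s|\le\frac12$, we get
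\[
\delta\le\sum_a\pi_a\ln\frac1{w_a}+\frac v{36}.
\]
Moreover, $\xi^2\ge b^2-\frac13bv\ge b^2-\frac23v$. Since $\frac1{12}-\frac13+\frac2{27}\le-\frac19$ and $b^2+v=\sum_a\pi_ar_a^2$, these estimates give
\begin{equation}\label{eq:block}
3\delta+2\xi-\frac{\xi^2}9\le\sum_a\pi_a\Big(3\ln\frac1{w_a}+2r_a-\frac{r_a^2}9\Big).
\end{equation}

\smallskip
\noindent{\it Step 3: A scalar inequality.}
We claim that for every value $\rho_a\ge-1$,
\begin{equation}\label{eq:scalar}
3\ln\frac1{w_a}+2r_a-\frac{r_a^2}9\le20\ln\Big(1+\frac{\rho_a}{10}\Big).
\end{equation}
As a function of $\rho=\rho_a$, the right-hand side minus the left-hand side is continuous and vanishes at $0$. On $[-1,2]$ its derivative is $2\rho(\rho+1)/(9(10+\rho))$, which is nonpositive for $\rho\le0$ and nonnegative for $\rho\ge0$. On $(2,\infty)$ its derivative is $20/(10+\rho)-3/\rho>0$. This proves \eqref{eq:scalar}.

\smallskip
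\noindent{\it Step 4: Conclusion.}
By concavity of the logarithm, $s^{-1}\ln(1+s\rho)$ is nonincreasing in $s\in(0,1)$. Since $n_j/m_j\le\frac1{10}$, the inequalities \eqref{eq:key}, \eqref{eq:block}, and \eqref{eq:scalar} yield
\[
f(\bt)-f^*\le2\sum_jm_j\sum_a\pi_{ja}\ln\Big(1+\frac{n_j}{m_j}\rho_{ja}\Big)
=2\big(D(\bpi,\bt)-D(\bpi,\bt^+)\big),
\]
where the equality follows from \eqref{eq:damped}. This is \eqref{eq:fejer}. The vector $\bm m$ is admissible, so the objective values are nonincreasing, and summation gives the stated rate.

By compactness, a subsequence of the iterates converges to some $\bpi\in\Theta$, and the rate shows that $\bpi$ is a minimizer. Along this subsequence, $D(\bpi,\bt^{(t)})\to0$. By \eqref{eq:fejer}, $D(\bpi,\bt^{(t)})$ is nonincreasing, so it tends to zero along the whole sequence. Pinsker's inequality then gives $\bt^{(t)}\to\bpi$. \qed

\end{document}
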